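\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\gr}{\mathcal{G}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\indep}[1]{\mathrel{\perp\!\!\!\perp}_{#1}}
\newcommand{\dep}[1]{\mathrel{\not\!\perp\!\!\!\perp}_{#1}}
\newcommand{\pw}[2]{\mathcal{P}_{\leq #1}(#2)}
\newcommand{\wit}{\operatorname{Wit}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
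\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\SetKwProg{Fn}{Function}{:}{}

\title{A Short Correctness Proof for High-Order Markov Blanket Discovery
  via Total Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Learning the Markov blanket of a variable is harder when some
  dependencies, such as parity relations, only appear after conditioning
  on several other variables. The kOMB algorithm of Lee, Krishnamoorthy
  and Piatkowski provably recovers the graphical Markov blanket under a
  $k$-order relaxation of faithfulness that permits such dependencies.
  However, its correctness proof goes through two auxiliary theorems and
  two case analyses of the graph. In this paper we give a short proof of
  the same theorem that never examines an edge or a path. The idea is to
  apply $k$-order faithfulness with all remaining variables in the
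  separating set. This gives each blanket member one dependence witness
  that is valid at every stage of the algorithm. Finally, we show that
  the same argument removes the theorem's in-blanket witness hypothesis
  after a small change to the shrink phase.
\end{abstract}

\section{Introduction}\label{sec:intro}
In Markov blanket (MB) discovery we are given conditional independence
(CI) tests for a distribution $\pr$, and we seek the smallest set that
separates a target $Y$ from all other variables in an underlying graph
$\gr$. The Grow and Shrink (GS) algorithm of \citet{margaritis1999} first
enlarges a candidate set until it contains the MB and then discards the
surplus. It relies on faithfulness, which XOR and parity relations
violate.

\citet{marx2021} adapted GS to XOR-type relations among three variables.
More recently, \citet{lee2026} introduced $k$-order faithfulness, which
allows parity-type relations among $k+2$ variables, together with the
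$k$-order Markov blanket (kOMB) algorithm. Their main result
\citep[Theorem~3]{lee2026} states that the grow phase of kOMB finds a
superset of the graphical MB and that, under one further hypothesis, the
shrink phase returns the MB exactly.

\paragraph{Contributions}
We give a simpler proof of this theorem, for the same algorithm and under
the same assumptions. After reviewing the existing arguments in
Section~\ref{sec:existing}, we consider in Section~\ref{sec:witness} the
set $\wit(\bS)$ of variables that have a dependence witness over a
candidate $\bS$. Our only lemma says that $\wit(\bS)$ \emph{always}
contains the MB, and equals it once $\bS$ contains the MB. The theorem in
Section~\ref{sec:algo} then follows because the grow phase stops with
$\wit(\bS)\subseteq\bS$ and the shrink phase stops with
$\bS\subseteq\wit(\bS)$. The only outside results we use are the graphoid
axioms.

\section{Graphical Models and Markov Blankets}\label{sec:pgm}
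Let $\bV$ be a set of $n$ variables with joint distribution $\pr$, and
let $\gr$ be a directed acyclic graph or an undirected graph on $\bV$. We
write $\indep{\gr}$ for separation in $\gr$ (d-separation in the directed
case) and $\indep{\pr}$ for conditional independence in $\pr$. Throughout
we fix a target $Y\in\bV$ and integers $k,l\geq0$, and we put
$\bU=\bV\setminus Y$. A variable is identified with its singleton, and
$\pw{k}{\bS}$ denotes the family of subsets of $\bS$ with at most $k$
elements.

\begin{assumption}[Global Markov Property]\label{as:markov}
  Every separation in $\gr$ is also a conditional independence in $\pr$.
\end{assumption}

\begin{definition}[Markov Blanket and Boundary]\label{def:mb}
  A set $\bS\subseteq\bU$ is a \emph{blanket} of $Y$ if
  $Y\indep{\gr}\bU\setminus\bS\mid\bS$. The \emph{Markov boundary}
  $\bB=\mathrm{MB}_{\gr}(Y)$, which we also call the MB, is the minimal
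  blanket.
\end{definition}

The definition presupposes the classical fact that the minimal blanket is
unique or, equivalently, that every blanket contains
$\bB$~\citep{pearl1988}. For completeness, Appendix~\ref{apx:graphoid}
includes its short proof. We need nothing else about the structure of
$\gr$.

\section{Existing Correctness Arguments}\label{sec:existing}
The proof of \citet[Appendix~C]{lee2026} is, to our knowledge, the only
earlier proof of their theorem. It begins with a correctness theorem for
each of two subroutines. For the grow phase, it applies $k$-order
faithfulness at the final candidate $\bS$. It deduces that $\bS$ contains
the neighbours of $Y$, and then uses the children in $\bS$ to open
collider paths to the spouses. For the shrink phase, it shows that every
path from $Y$ to a non-member remains blocked under additional
conditioning, distinguishing colliders, non-colliders and undirected
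graphs.

We avoid both graph arguments by drawing on two older ideas. The first is
\emph{total conditioning}: under ordinary faithfulness, the MB consists
of the variables that depend on $Y$ given all the
others~\citep{pearl1988,pellet2008}. The tests of kOMB have bounded
conditioning sets, so it cannot in general check this condition. Our
observation is that total conditioning can nevertheless be used in the
analysis, because $k$-order faithfulness turns it into a statement about
small conditioning sets. The second idea is to reason about GS-type
algorithms with the axioms of conditional independence, as
\citet{pena2007} and \citet{margaritis2009} do. For us, one application
of weak union in $\pr$ replaces the path analysis.

The remaining ingredients also occur in the proof of \citet{lee2026}.
These are splitting a witness into its parts inside and outside the
candidate, using $\bB$ as a separator, and maintaining $\bB\subseteq\bS$
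while shrinking. We prove what we need of them directly.

\section{Witnesses under k-Order Faithfulness}\label{sec:witness}
In this section we state the other two assumptions of \citet{lee2026} and
draw one consequence from them. We first name the object that both
assumptions concern.

\begin{definition}[Witness]\label{def:witness}
  Let $X\in\bU$ and $\bS\subseteq\bU$. A set
  $\bZ\in\pw{k}{\bU\setminus X}$ is a \emph{witness for $X$ over $\bS$}
  if
  \begin{equation}\label{eq:witness}
    Y\dep{\pr}X\mid\bZ\cup\bT
    \qquad\text{for all }\bT\in\pw{l}{\bS\setminus X}.
  \end{equation}
  It is a \emph{full} witness if this dependence holds for all
  $\bT\subseteq\bS\setminus X$. We write $\wit(\bS)$ for the set of all
  $X\in\bU$ that have a witness over $\bS$.
\end{definition}

For the variable $X$, witnesses over $\bS$ and over $\bS\setminus X$ are
the same thing. A witness may intersect $\bS$, and it suffices to check
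\eqref{eq:witness} for $\bT$ disjoint from $\bZ$. In the notation of
\citet{lee2026}, a witness satisfies
$\mathit{asc}^{(l)}_{\bS\setminus X}(Y,X\mid\bZ)$ and a full witness
satisfies $\mathit{asc}_{\bS\setminus X}(Y,X\mid\bZ)$. Their assumptions,
in the contrapositive forms that they also give, are as follows.

\begin{assumption}[$k$-Order Faithfulness]\label{as:faith}
  For all $X\in\bU$ and $\bS\subseteq\bU\setminus X$, if
  $Y\dep{\gr}X\mid\bS$ then $X$ has a full witness over $\bS$.
\end{assumption}

\begin{assumption}[$l$-Bounded Separators]\label{as:bound}
  For all $X\in\bU$ and $\bS\subseteq\bU\setminus X$, the variable $X$
  has a witness over $\bS$ if and only if it has a (possibly different)
  full witness over $\bS$.
\end{assumption}

We are free to choose the set $\bS$ at which
Assumption~\ref{as:faith} is applied. The following example shows why the
largest choice is the convenient one.

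\begin{example}[A Spouse]\label{ex:spouse}
  Let $\pr$ be Markov and faithful to $Y\rightarrow C\leftarrow X$, and
  let $k=1$. At $\bS=\emptyset$, Assumption~\ref{as:faith} says nothing
  about $X$, since $Y\indep{\gr}X$. An argument made at the current
  candidate must therefore first show that $C$ has been added. At
  $\bS=\bU\setminus X$, however, the assumption gives the full witness
  $\{C\}$. This is a witness for $X$ over every candidate, including the
  empty one.
\end{example}

The same choice works for every member of the MB, whatever its position
in the graph. It gives the first half of the following lemma, which is
proved in Appendix~\ref{apx:proofs}.

\begin{lemma}[Witnesses Identify the Markov Boundary]\label{lem:wit}
  Under Assumptions~\ref{as:markov}--\ref{as:bound}, every
  $\bS\subseteq\bU$ satisfies $\bB\subseteq\wit(\bS)$, with equality
  whenever $\bB\subseteq\bS$.
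\end{lemma}

\section{kOMB: Growing and Shrinking with Witnesses}\label{sec:algo}

\subsection{Theoretical Algorithm}
Algorithms~\ref{alg:komb} and~\ref{alg:search} restate kOMB
\citep[Algorithms~1--3]{lee2026}, with the fixed arguments $Y,k,l$
suppressed and the innermost loop of CI tests written as a single
condition. The routine \textit{make\_strict} returns $X$ together with a
subset of $\bZ$. We omit its body, since the proof works for any choice
of that subset. Loops may run in any order, and the failure value $\bot$
is distinct from $\emptyset$.

\begin{algorithm}[t]
  \caption{kOMB \citep{lee2026}}\label{alg:komb}
  $\bS\gets\emptyset$\;
  \Repeat{$\bD=\emptyset$}{
    $\bD\gets\textit{find\_inter\_dep}(\emptyset,\bS,\bU\setminus\bS)$
    \tcp*[r]{grow phase}
    $\bS\gets\bS\cup\bD$\;
  }
  \While{$\exists X\in\bS:
    \textit{find\_cond}(X,\emptyset,\bS\setminus X)=\bot$}{
    $\bS\gets\bS\setminus X$\tcp*[r]{shrink phase}
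  }
  \Return{$\bS$}\;
\end{algorithm}

\begin{algorithm}[t]
  \caption{Witness Search \citep{lee2026}}\label{alg:search}
  \Fn{find\_cond($X,\bA,\bS$)}{
    \For{$\bC\in\pw{k-|\bA|}{\bS}$}{
      $\bZ\gets\bA\cup\bC$\;
      \lIf{the CI tests report $Y\dep{}X\mid\bZ\cup\bT$ for all
        $\bT\in\pw{l}{\bS\setminus\bZ}$}{\Return{$\bZ$}}
    }
    \Return{$\bot$}\;
  }
  \Fn{find\_inter\_dep($\bA,\bS,\bR$)}{
    \lIf{$|\bA|>k$}{\Return{$\emptyset$}}
    \For{$X\in\bU\setminus(\bS\cup\bA)$}{
      $\bZ\gets\textit{find\_cond}(X,\bA,\bS)$\;
      \lIf{$\bZ\neq\bot$}{\Return{$\textit{make\_strict}(X,\bZ,\bS)$}}
    }
    \For{$X\in\bR\setminus(\bS\cup\bA)$}{
      $\bR\gets\bR\setminus X$\;
      $\bD\gets\textit{find\_inter\_dep}(\bA\cup X,\bS,\bR)$\;
      \lIf{$\bD\neq\emptyset$}{\Return{$\bD$}}
    }
    \Return{$\emptyset$}\;
  }
\end{algorithm}

We can now state the main theorem. Its proof is in
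Appendix~\ref{apx:correct}.

\begin{theorem}[Correctness of kOMB; Theorem 3 of
  \citealp{lee2026}]\label{thm:main}
  Suppose that Assumptions~\ref{as:markov}--\ref{as:bound} hold and that
  the CI tests agree with $\pr$.
  \begin{enumerate}
  \item The grow phase terminates with
    $\mathrm{MB}_{\gr}(Y)\subseteq\bS$.
  \item Suppose also that members have \emph{in-blanket witnesses}:
    whenever $X\in\bB\subseteq\bS\subseteq\bU$, some subset of
    $\bB\setminus X$ is a witness for $X$ over $\bS$. Then the shrink
    phase terminates and kOMB returns $\mathrm{MB}_{\gr}(Y)$.
  \end{enumerate}
\end{theorem}

The proof gives slightly more than is stated. Of the three assumptions,
the first part uses only Assumption~\ref{as:faith}, and only for the
$|\bB|$ pairs $(X,\bU\setminus X)$ with $X\in\bB$.

\subsection{Recovery without In-Blanket Witnesses}
Lemma~\ref{lem:wit} also explains the extra hypothesis in the second
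part. Members of the MB always have witnesses, but the shrink phase only
looks for them inside $\bS$. If it searches all of $\bU$, as the grow
phase does, the hypothesis can be dropped.

\begin{corollary}[Shrinking with Unrestricted Witnesses]\label{cor:free}
  Let $\bS$ be the result of the grow phase and let $K=|\bS|$. Replace
  the shrink phase by returning $\bS\cap\wit(\bS)$. If
  Assumptions~\ref{as:markov}--\ref{as:bound} hold and the CI tests agree
  with $\pr$, the output is $\mathrm{MB}_{\gr}(Y)$. For fixed $k$ and
  $l$, the new step takes $O(n^{k}K^{l+1})$ CI tests.
\end{corollary}

This cost lies within the bound of $O(n^{k+1}K^{k+l+1})$ tests that
\citet{lee2026} give for kOMB.

\section{Conclusion}
We gave a short proof that kOMB recovers the graphical Markov blanket.
Applying $k$-order faithfulness under total conditioning treats parents,
children, spouses and undirected neighbours alike, and the resulting
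witnesses do not depend on the run of the algorithm. Since only the
graphoid axioms are used, the proof also covers any other class of graphs
whose separation relation is a graphoid. Like the original theorem, our
results assume accurate CI tests. How the variant in
Corollary~\ref{cor:free} behaves on finite samples is left for future
work.

\appendix

\section{Graphoid Axioms}\label{apx:graphoid}
We use three of the graphoid axioms, stated here for disjoint
$\bA,\bC,\bD\subseteq\bU$.
\begin{enumerate}
\item Decomposition:
  $Y\indep{}\bA\cup\bD\mid\bC$ implies $Y\indep{}\bA\mid\bC$.
\item Weak union:
  $Y\indep{}\bA\cup\bD\mid\bC$ implies $Y\indep{}\bA\mid\bC\cup\bD$.
\item Intersection:
  $Y\indep{}\bA\mid\bC\cup\bD$ and $Y\indep{}\bD\mid\bC\cup\bA$ together
  imply $Y\indep{}\bA\cup\bD\mid\bC$.
\end{enumerate}
The first two hold in every distribution~\citep{dawid1979}, and all three
hold for graph separation~\citep{pearl1988,lauritzen2018}. We never use
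intersection in $\pr$, so no positivity is needed.

The fact behind Definition~\ref{def:mb} follows in the standard way. Let
$\bB$ be a minimal blanket and $\bS$ any blanket, and suppose that
$X\in\bB\setminus\bS$. Weak union, applied to the blanket $\bS$, gives
$Y\indep{\gr}X\mid\bU\setminus X$. Intersection with
$Y\indep{\gr}\bU\setminus\bB\mid\bB$ then shows that $\bB\setminus X$ is
a blanket, contrary to minimality. Hence $\bB\subseteq\bS$.

\section{Proof of the Witness Lemma}\label{apx:proofs}
\begin{proof}[Proof of Lemma~\ref{lem:wit}]
  Let $X\in\bB$. The set $\bU\setminus X$ does not contain $\bB$, so it
  is not a blanket; that is, $Y\dep{\gr}X\mid\bU\setminus X$. By
  Assumption~\ref{as:faith}, $X$ has a full witness over
  $\bU\setminus X$. This is a witness over every $\bS$, so
  $\bB\subseteq\wit(\bS)$.

  Now let $\bB\subseteq\bS$ and suppose that
  $X\in\wit(\bS)\setminus\bB$. By Assumption~\ref{as:bound}, $X$ has a
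  full witness $\bZ$ over $\bS\setminus X$, and taking $\bT=\bB$ gives
  $Y\dep{\pr}X\mid\bZ\cup\bB$. But
  $Y\indep{\pr}\bU\setminus\bB\mid\bB$ by Assumption~\ref{as:markov}, so
  decomposition and weak union give $Y\indep{\pr}X\mid\bZ\cup\bB$, a
  contradiction.
\end{proof}

\section{Correctness of kOMB}\label{apx:correct}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The condition tested in \textit{find\_cond} is \eqref{eq:witness}.
  Hence a call $\textit{find\_cond}(X,\bA,\bS)$ succeeds exactly when $X$
  has a witness $\bZ$ over $\bS$ with $\bZ\setminus\bS=\bA$.

  \emph{Grow phase.} Any success of \textit{find\_cond} is passed up the
  recursion and adds a new variable $X$ to $\bS$. The phase therefore
  ends, with a round in which no call succeeds. In that round the
  recursion visits every $\bA\in\pw{k}{\bU\setminus\bS}$: at each level,
  follow the first element of $\bA$ that the second loop meets, so that
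  the elements still needed remain in $\bR$. If some
  $X\in\bU\setminus\bS$ had a witness $\bZ$ over $\bS$, the call for $X$
  at $\bA=\bZ\setminus\bS$ would have succeeded. So
  $\wit(\bS)\subseteq\bS$, and Lemma~\ref{lem:wit} gives
  \[
    \bB\subseteq\wit(\bS)\subseteq\bS .
  \]

  \emph{Shrink phase.} Each iteration removes a variable, so the phase
  ends. While $\bB\subseteq\bS$, each $X\in\bB$ has by hypothesis a
  witness over $\bS$ inside $\bB\setminus X\subseteq\bS\setminus X$, and
  is not removed. Thus $\bB\subseteq\bS$ throughout. On exit every
  $X\in\bS$ has a witness over $\bS$, and Lemma~\ref{lem:wit} gives
  \[
    \bB\subseteq\bS\subseteq\wit(\bS)=\bB . \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
  The first part of Theorem~\ref{thm:main} gives $\bB\subseteq\bS$, so
  $\bS\cap\wit(\bS)=\bB$ by Lemma~\ref{lem:wit}. Computing this set from
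  \eqref{eq:witness} involves $K$ choices of $X$, $O(n^{k})$ choices of
  $\bZ$ and $O(K^{l})$ choices of $\bT$, with one test for each triple.
\end{proof}

\end{document}
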